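# The Communication Cost of Exact Recovery in the Multi-View Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-view stochastic block model (MVSBM), $D$ correlated graphs on $n$ nodes share two hidden communities of equal size. The known threshold for exact recovery assumes that the graphs are pooled. We ask how many bits must be exchanged when each graph is stored at a different site. We take $D$ fixed, logarithmic degrees, and known parameters above the pooled threshold. When every pattern of edges across the views has positive rate, we prove two results. (i) There is a second sharp threshold, given by an explicit divergence $J$. If $J>1$, then $n+o(n)$ bits make the partition public. If $J<1$, then $\Theta(n\log n)$ bits are necessary and sufficient, even when only one site needs the answer. (ii) For every set of sites that need the answer, we determine the optimal exponent $\gamma\in[0,1]$ of the cost $n^{\gamma}$. Two rounds attain this exponent, and the lower bounds allow unlimited interaction. In particular, two models with the same single-view laws and asymptotically the same Rényi divergence can cost $O(n^{0.8})$ and $\Theta(n\log n)$ bits.

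## I. Introduction

Community detection asks for the hidden groups of a network, and the stochastic block model (SBM) is the standard setting in which its limits can be computed. With two equal communities and edge probabilities $a\log n/n$ and $b\log n/n$, the threshold for recovering every label is $(\sqrt a-\sqrt b)^2=2$ [2], [3].

Many data sets consist of several graphs on the same nodes. Zhang, Ma, Zhang, Wang and Li [1] introduced the MVSBM for such data. The $D$ edge indicators of a pair of nodes have a joint law $p$ inside a community and a joint law $q$ across communities. They located the threshold at $nI(p,q)=2\log n$, where $I$ is the Rényi divergence of order $1/2$.

Their estimator sees all views of every pair. Views, however, are often gathered by different cameras, platforms or institutions. For independent views, the log-likelihood is a sum of terms that the sites can compute separately. For correlated views, part of the information lies in the overlaps between the graphs, which no site can see. This paper determines what it costs to use that information.

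The answer is governed by nodes that we call *impostors*. An impostor belongs to one community, but in each view taken separately it passes for a member of the other. We show that a short protocol cannot notice such a node. Apart from the cost of correcting each site's own errors, impostors are the only obstruction.

### A. Main contributions

We assume throughout that $D$ is fixed, degrees are logarithmic, the parameters are known and lie above the threshold of [1], and each view contains some independent background noise. Section III-A gives the precise conditions.

- We find a sharp threshold for linear communication. If $J>1$, the partition can be made public with $n+o(n)$ bits, the length of the answer. If $J<1$ and all patterns have positive rate, the cost is $\Theta(n\log n)$, the order of the number of edges (Theorems 1 and 3).
- We find the optimal communication exponent for every set of receiving sites. A two-round, polynomial-time protocol attains it. With any smaller exponent, the success probability of every protocol tends to zero (Theorems 1 and 2).
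- We show that correlation alone can raise the cost by a polynomial factor. This happens for two subsamples of one SBM near the threshold. With five views, correlation can move the cost from $O(n^{0.8})$ to $\Theta(n\log n)$ without changing the single-view laws or the limit of $nI(p,q)/\log n$ (Corollaries 2 and 3).

### B. Related works

For pooled data, the MVSBM is a labeled SBM, whose limits are studied in [4]–[6]. The works [7], [8] treat correlated graphs with unknown node correspondence, again with all graphs in one place.

Chen, Sun, Woodruff and Zhang [9] cluster a graph whose edges are split among $D$ sites using $\widetilde O(n+D)$ blackboard bits. They preserve the quality of spectral clustering and do not address exact recovery. Basu et al. [10] obtain exact recovery with sublinearly many adaptive neighborhood queries by screening for uncertain nodes. Our protocols also screen, but the main difficulty here is the converse, which must cover arbitrary messages about correlated inputs.

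The closest ideas come from hypothesis testing under communication constraints [11]. Our $J$ is a sparse version of the zero-rate exponent of Han [12] and of Shalaby and Papamarcou [13]. Those results concern one test. We face $n$ dependent tests with a shared budget, and a message may mix all of them.

We borrow several further tools:

- side-information coding and syndrome comparison [14], [15];
- direct sums and the cut-and-paste property [16];
- the principle that solving $n$ instances forces error about $1/n$ on each [17];
- Marton's coupling [18], used as in the entropic approach to reverse hypercontractivity [19];
- random revelation of labels [20], and leave-one-out refinement [21].

## II. Preliminaries and Problem Setup

### A. Notations

Logarithms and entropies are natural, and $L:=\log n$. We write $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation distance, and $\vee$ for entrywise OR. The unit vectors of $\{0,1\}^D$ are $e_1,\dots,e_D$. "With high probability" means with probability $1-o(1)$.

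### B. Multi-view stochastic block model

**Definition 1 (MVSBM [1]).** The label vector $X$ is uniform among the vectors in $\{+,-\}^n$ with $n/2$ entries of each sign. Given $X$, the connection vectors $A_{uv}\in\{0,1\}^D$ of unordered pairs are independent. They have law $p$ if $X(u)=X(v)$ and law $q$ otherwise. Their $d$-th coordinates form the graph $G^d$.

We call a nonzero value of $A_{uv}$ a *pattern*. The *row* of $v$ is $A_v=(A_{uv})_{u\ne v}$. For any row $y$, we write $y^d$ for its part in view $d$.

### C. Objectives

Site $d$ holds $G^d$. The sites know $p,q$, share a public random string, and write bits on a blackboard. The board and the random string determine who writes next and when the protocol stops. Each bit may depend on these and on the writer's graph. Protocols halt on every input. The *cost* is the expected number of bits written.

**Definition 2 (Exact recovery).** Let $\emptyset\ne T\subseteq[D]$. A protocol *succeeds at $T$* if every site in $T$ outputs $X$ or $-X$, using the board, the random string and its own graph. It achieves *exact recovery at $T$* if this happens with high probability. Recovery is *public* if the output uses only the board and the random string.

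### D. Special cases

We will compare three kinds of dependence.

1. *Independent views.* The laws $p$ and $q$ are product laws.
2. *Subsampled views.* A parent SBM has edge probabilities $aL/n$ and $bL/n$, with distinct $a,b>0$. Each view keeps each parent edge independently with probability $\zeta\in(0,1)$.
3. *Informative overlaps.* The way the views overlap differs inside and across communities, and carries information of its own.

## III. Main Results and Corollaries

### A. Assumptions

The number $D\ge2$ is fixed.

- **(A1)** For each pattern $z$, we have $p(z)=a_zL/n+O(L^2/n^2)$ and $q(z)=b_zL/n+O(L^2/n^2)$. The constant *rates* $a_z,b_z$ are both positive or both zero. Let $\mathcal Z$ be the set of patterns with positive rates.
- **(A2)** For some constant $\varepsilon_0>0$, the model can be written as $A=S\vee N$. Here $S$ is an MVSBM with labels $X$, and $N$ consists of i.i.d. Bernoulli$(\varepsilon_0L/n)$ bits independent of $(X,S)$.
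- **(A3)** $C:=\frac12\sum_{z}(\sqrt{a_z}-\sqrt{b_z})^2>1$.

Since $C=\lim nI(p,q)/(2L)$, (A3) is the achievability condition of [1].

Assumption (A2) holds for independent views with positive rates. It also holds whenever all $2^D-1$ patterns have positive rate. Indeed, adding noise acts on laws as a mass-preserving linear map $\mathrm{Id}+O(L/n)$. The preimage of $p$ gives a pattern $z$ the mass $p(z)-\mathbf 1\{|z|=1\}\varepsilon_0L/n+O(L^2/n^2)$, which is positive for small $\varepsilon_0$. The same holds for $q$.

### B. Main results

A *profile* is a nonnegative vector $r=(r_{z,s})$ indexed by $z\in\mathcal Z$ and $s\in\{+,-\}$. The profile of a node is
$$r(v)_{z,s}:=\tfrac2L\,\#\{u:A_{uv}=z,\ X(u)=s\}.$$
A node with label $\sigma$ has limiting mean profile $m^\sigma$, where $m^\sigma_{z,s}=a_z$ if $s=\sigma$ and $b_z$ otherwise. The *view profile* $r^d\in[0,\infty)^2$ is given by $r^d_s:=\sum_{z:z_d=1}r_{z,s}$. Define
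$$K(r\|m):=\frac12\sum_i\Big(r_i\log\frac{r_i}{m_i}-r_i+m_i\Big),\qquad K^\sigma(r):=K(r\|m^\sigma),\qquad K_d^\sigma(t):=K(t\|(m^\sigma)^d).$$
Roughly $n^{1-K^\sigma(r)}$ nodes with label $\sigma$ have a profile near $r$.

View $d$ is an SBM with rates $\alpha_d:=\sum_{z:z_d=1}a_z$ and $\beta_d:=\sum_{z:z_d=1}b_z$. Put $C_d:=\frac12(\sqrt{\alpha_d}-\sqrt{\beta_d})^2$. Minimizing entry by entry gives
$$K^+(r)+K^-(r)\ge2C,\qquad K_d^+(t)+K_d^-(t)\ge2C_d.\tag{1}$$
Equality holds at the entrywise geometric mean of the two mean profiles, where the two terms are equal.

Our first key quantity is the exponent of a perfect impostor:
$$J:=\min\{K^+(r):\ r^d=(m^-)^d\text{ for all }d\}.\tag{2}$$
To measure imperfect impostors, let $\bar t$ be $t$ with both entries replaced by their average, and set
$$B_d(t):=\begin{cases}\min\big\{K_d^-(t),\ \max\{C_d,K_d^+(t)\}\big\},&C_d>0,\\ K_d^-(\bar t),&C_d=0.\end{cases}$$
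Informally, $B_d(t)\le\eta$ means that $t$ is joined to $(m^-)^d$ by a path of view profiles, each shared by about $n^{1-\eta}$ nodes or more. A site with $C_d=0$ cannot tell the communities apart, so only the total degree matters to it. Finally, put
$$\eta_*:=\min_{r:\,K^+(r)\le1}\ \max_{d\in[D]}B_d(r^d),\qquad \gamma_T:=1-\min\Big\{1,\ \eta_*,\ \min_{d\in T}C_d\Big\}.\tag{3}$$

**Theorem 1.** *Assume (A1)–(A3).*

*(a) For every $T$ and $\gamma>\gamma_T$, a two-round, polynomial-time protocol achieves exact recovery at $T$ with cost $O(n^\gamma)$.*

*(b) If $J>1$, public exact recovery is achievable with cost $n+o(n)$.*

*(c) Public exact recovery is always achievable with cost $O(n\log n)$.*

**Theorem 2.** *Assume (A1) and (A2), and let $0<\gamma<\gamma_T$. Every protocol of cost $O(n^\gamma)$ succeeds at $T$ with probability $o(1)$.*

**Theorem 3.** *Assume (A1), that all patterns have positive rate, and that $J<1$. There is $c>0$ such that, for large $n$, every protocol of cost at most $cn\log n$ succeeds at any given site with probability less than $1/2$.*

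Thus $\gamma_T$ is the optimal exponent. By Fano's inequality, public recovery needs $n-o(n)$ bits. So when all rates are positive and $C>1$, the cost of public recovery jumps from $(1+o(1))n$ to $\Theta(n\log n)$ across the sharp threshold $J=1$.

### C. Corollaries derived from Theorems 1–3

The first corollary is a baseline. Without correlation, the cost of informing every site is set by the weakest site's own errors.

**Corollary 1 (Special case 1).** *For independent views satisfying (A1)–(A3), we have $J>1$ and $\gamma_{[D]}=\max\{0,1-\min_dC_d\}$.*

**Corollary 2 (Special case 2).** *For two subsampled views, there is $\delta>0$, depending only on $\zeta$ and $a/b$, such that $1<C<1+\delta$ implies $0<1-C_1<\gamma_T<1$ for every $T$.*

**Corollary 3 (Special case 3).** *There are two MVSBMs with $D=5$, the same law for each single view, and the same $C>1$, with the following property. In the first, exact recovery at all sites costs $O(n^{0.8})$ bits. In the second, exact recovery at any one site costs $\Theta(n\log n)$ bits.*

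## IV. Proof of Theorem 1

**Lemma 1.** *Fix $\delta>0$ and $\eta\in[0,1]$. With high probability:*

*(i) every node has $O(L)$ neighbors in the union of the views, and at most one pair with a pattern outside $\mathcal Z$;*

*(ii) $K^{X(v)}(r(v))\le1+\delta$ for all $v$;*

*(iii) for each $d$, at most $n^{1-\eta+\delta}$ nodes have $K_d^{X(v)}(r^d(v))\ge\eta$.*

*Proof.* For a large implied constant, a given node violates (i) with probability $o(1/n)$. Only $L^{O(1)}$ profiles then remain possible. By the multinomial Chernoff bound, each has probability at most $n^{-K^{X(v)}(r)+o(1)}$, and likewise for view profiles. A union bound gives (ii), and Markov's inequality gives (iii). ∎

To fix the global sign, the sites choose a public uniformly random node $w$. In this section we orient $X$ so that $X(w)=+$.

**Lemma 2.** *Let $G$ be a view with $C_d>0$, or the graph of the pairs with a given pattern $z$, where $a_z\ne b_z$. From $G$ and $w$ one can compute in polynomial time a labeling $\hat x$ with the following properties. With high probability, it has at most $n^{1-c}$ errors for a constant $c>0$, and every node has $O(1)$ mislabeled neighbors in the union of the views.*

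*Proof.* The graph $G$ is an SBM with unequal rates. Define $K_G^\sigma$ and $C_G$ as for a view.

We use [22, Theorem 5.2]: if edges are independent and have probabilities $O(L/n)$, the adjacency matrix is within $O(\sqrt L)$ of its mean in operator norm, with probability at least $1-n^{-3}$. Subtract the average of the two edge probabilities from every entry. Up to the diagonal, the mean is now a multiple of $XX^\top$ with norm $\Theta(L)$. By the Davis–Kahan theorem, the signs of the leading singular vector have $O(n/L)$ errors, up to a global sign.

Compute this estimate for $G$ and for each $G-v$. Orient the first using $w$, which is correct with probability $1-O(1/L)$. Orient the others to agree with it on most nodes.

Given $X$, the error set of the estimate for $G-v$, taken with its better sign, is independent of the edges at $v$. The expected number of neighbors of $v$ in this set is $O(1)$. The actual number exceeds $L/\sqrt{\log L}$ with probability $n^{-\omega(1)}$. Hence we know the $G$-profile of every node within $o(1)$. Let $\hat x(v)$ minimize $K_G^\sigma$ at this estimated profile.

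Put $c=\min\{C_G,1\}/3$. By (1), every mislabeled node $u$ is *bad*, meaning that $K_G^{X(u)}\ge2c$ at its true $G$-profile. As in Lemma 1, a node is bad with probability at most $n^{-2c+o(1)}$. This proves the first claim.

Now fix $k>1/c$ and nodes $v,u_1,\dots,u_k$. Deleting the pairs among these nodes changes profiles by $O(1/L)$ and makes their rows independent. So the expected number of such tuples with every $u_i$ bad and adjacent to $v$ is at most $n^{k+1}O(L/n)^kn^{-ck}=o(1)$. ∎

Anyone who holds $\hat x$ and $A_v^d$ therefore has an estimate $\hat t_d(v)=r^d(v)+o(1)$, uniformly in $v$. Anyone who holds $\hat x$ and the whole row $A_v$ knows $r(v)$ within $o(1)$. By Lemma 1(ii), (1) and $C>1$, minimizing $K^\sigma$ then returns $X(v)$. We call this *resolving* $v$. The protocols for (a) and (b) abort if they exceed their budgets.

**Proof of (a).** If $\gamma_T=1$, the sites write all edges, using $O(nL^2)$ bits. They apply Lemma 2 to a pattern with $a_z\neq b_z$ and resolve every node.

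Otherwise fix $0<\eta<1-\gamma_T$. Call site $d$ *strong* if $C_d>\eta$. All sites in $T$ are strong. A site with $C_d>0$ computes $\hat t_d(v)$ from its own graph. A site with $C_d=0$ takes $\hat t_d(v)$ to be the averaged view profile, which it reads from the degree.

Each strong site forms the guesses $g_d(v)=\arg\min_\sigma K_d^\sigma(\hat t_d(v))$. By (1) and Lemma 1(iii), the vector $g_d$ has at most $n^{1-\eta}$ errors.

*Round 1.* Each site flags the nodes with $\min_\sigma K_d^\sigma(\hat t_d(v))>\eta$ by writing their names. There are at most $n^{1-\eta+o(1)}$ of them by Lemma 1(iii). For $C_d=0$ this uses $K_d^\sigma(\bar t)\le K_d^\sigma(t)$, which follows from convexity.

Each strong site also writes the syndrome of $g_d$ in a binary BCH code correcting $2n^{1-\eta}$ errors. This takes $O(n^{1-\eta}L)$ bits. By decoding sums of syndromes, everyone finds the nodes where two strong sites disagree. These nodes are flagged too.

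*Round 2.* The sites write their edges at the flagged nodes, using $O(L^2)$ bits per node. Each site in $T$ resolves these nodes and keeps its other guesses.

The cost is at most $n^{1-\eta+o(1)}$. Suppose that an unflagged node $v$ is guessed wrongly. By symmetry, let $X(v)=+$. Then $K_d^-(\hat t_d(v))\le\eta$ at every strong site. At every other site, $C_d\le\eta$ and $\min_\sigma K_d^\sigma(\hat t_d(v))\le\eta$. Hence
$$\max_dB_d(r^d(v))\le\eta+o(1),\qquad K^+(r(v))\le1+o(1).$$
By continuity and compactness, this contradicts $\eta<\eta_*$ for large $n$. Taking $\eta$ close to $1-\gamma_T$ proves (a).

**Proof of (b).** Some $C_d$ is positive, since otherwise $r=m^+$ gives $J=0$. That site writes its $\hat x$, using $n$ bits. Every site can now estimate its view profiles.

As $J>1$, there is $\eta\in(0,1)$ such that no $r$ with $K^+(r)\le1$ has $K_d^-(r^d)\le\eta$ for all $d$. Site $d$ flags $v$ if $K_d^{\hat x(v)}(\hat t_d(v))>\eta$. At most $n^{1-c}+n^{1-\eta+o(1)}$ nodes are flagged. Their rows are written and resolved, at cost $o(n)$. By the compactness argument in (a), every mislabeled node is flagged.

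**Proof of (c).** We use the intersection protocol of [23]: two parties with public randomness and sets of size at most $k$ can both learn the intersection with $O(k)$ expected bits, with error probability tending to zero as $k\to\infty$.

Every two sites run it on their edge sets, with $k=O(nL)$. Each site then knows the pattern of each of its edges. A site that sees a pattern with $a_z\ne b_z$ applies Lemma 2 and writes $\hat x$. For every node and every pattern in $\mathcal Z$, one site writes the two neighbor counts relative to $\hat x$. This takes $O(n\log L)$ bits in total and resolves all nodes publicly. ∎

## V. Proof of Theorem 2

We replace the row of a random node by that of an impostor and show that the protocol behaves as before. A counting argument shows that this cannot happen often.

### A. Reductions

Suppose a protocol succeeds with probability at least $2\delta$ at cost at most $c_n$. Average the success probability minus $\delta\cdot\text{cost}/c_n$ over the public string. Some string gives a deterministic protocol with success probability at least $\delta$ and cost at most $c_n/\delta$. So we consider deterministic protocols only. Rename the sites so that $1\in T$.

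Let $\tau$ be the transcript, followed by a bit that says whether site 1 outputs $\pm X$. Let $\mathcal E$ be the event that this bit is one. Transcripts are prefix-free, so the entropy $H(\tau)$ is at most the cost plus one. For fixed $\tau$ and $X$, the inputs that produce $\tau$ form a product set $R_1\times\dots\times R_D$, and only $R_1$ depends on $X$.

Let $v$ be a uniformly random node. Write $\mathbb P_\sigma,\mathbb E_\sigma$ for conditioning on $X(v)=\sigma$. By sign symmetry, $\mathbb P_-(\mathcal E)=\mathbb P(\mathcal E)$.

Call a random variable $W$ a *context* if it contains $(v,X)$, and if $A_v,G^1-v,\dots,G^D-v$ are mutually independent given $W$. Given a context, the law of $\tau$ when the row of $v$ is set to $y$ has the form
$$\Pi(\tau|y)=\prod_{d}f_d(\tau,y^d).\tag{4}$$
Here $f_d$ is the conditional probability that the resulting $d$-th graph lies in $R_d$.

We use Shearer's inequality in the following form. If $\mu$ is a product law and a random index set $R$ contains each index with probability at most $\lambda$, then every law $\pi$ satisfies
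$$\mathbb E_R\,\mathrm{KL}(\pi_R\|\mu_R)\le\lambda\,\mathrm{KL}(\pi\|\mu).\tag{5}$$
In particular, $I(\tau;\xi_R|R)\le\lambda I(\tau;\xi)$ when $\xi$ has independent entries and $R$ is independent of $(\xi,\tau)$.

**Lemma 3.** *Let $\mathbb P'$ be the experiment $\mathbb P_-$ with the row of $v$ drawn as if its label were $+$. Success is still judged against $X$. Then $\mathbb P'(\mathcal E)\le2/n$.*

*Proof.* Let $X'$ be $X$ with the label of $v$ changed to $+$. Given $(X',A)$, the node $v$ is uniform among the $n/2+1$ positive nodes of $X'$. The output equals $\pm X$ for at most one of these choices. ∎

Put $\eta=1-\gamma\in(0,1)$, so that $H(\tau)=O(n^{1-\eta})$. By (3), either $C_d<\eta$ for some $d\in T$, or $\eta_*<\eta\le C_1$.

### B. The case $C_d<\eta$ for some $d\in T$

Given $X$, take a set $U$ with $\lfloor n/L^2\rfloor$ nodes from each community. Call $u\in U$ *tied* if, in $G^d$, it has no neighbor in $U$ and exactly $\lfloor\sqrt{\alpha_d\beta_d}\,L/2\rfloor$ neighbors outside $U$ in each community.

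The second condition has probability $n^{-C_d+o(1)}$, independently over $u$ and independently of the edges inside $U$. The first has probability $1-O(1/L)$. So with high probability each community has at least $k=n^{1-C_d-o(1)}$ tied nodes.

Permuting the labels of tied nodes preserves balance and the number of edges inside communities. It therefore preserves the likelihood of $G^d$. Thus, with high probability, the true labeling has posterior probability at most $2^{-k}$ given $G^d$.

For fixed $G^d$, transcripts of length at most $k/2$ lead to success for at most $2^{k/2+2}$ labelings. Longer transcripts have probability $o(1)$ by Markov's inequality. Site $d$ therefore succeeds with probability at most $o(1)+2^{2-k/2}=o(1)$.

### C. The case $\eta_*<\eta\le C_1$

Move a minimizer in (3) slightly toward $m^+$. This gives a profile $r^*$ and a number $\eta'<\eta$ with
$$K^+(r^*)<1,\qquad B_d((r^*)^d)<\eta'\quad\text{for all }d.\tag{6}$$

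By moving part of the noise into $S$, we may use (A2) with any level $\varepsilon<\varepsilon_0$. Then $S$ satisfies (A1), with the rates of $e_1,\dots,e_D$ lowered by $\varepsilon$. Let $m^\sigma_\varepsilon$ be its mean profiles. Choose $\varepsilon$ small enough for Lemma 6 below, and so small that, for both $\sigma$,
$$K(r\|m_\varepsilon^\sigma)+(D+1)\varepsilon<\eta\tag{7}$$
for every profile $r$ within $\ell^1$-distance $\varepsilon$ of the compact convex set $\{K^\sigma\le\eta'\}$.

We use the context $W=(v,X,S_{-v})$, where $S_{-v}$ is $S$ without the row of $v$. For $d\neq1$, the function $f_d$ depends on $W$ only through $(v,S^d_{-v})$.

We need a distance on rows that controls each factor of (4) separately. Define
$$\Delta(y,y'):=1-\sum_\tau\prod_d\min\{f_d(\tau,y^d),f_d(\tau,y'^d)\}.$$

**Lemma 4.** *Fix $W$. Draw $\tau\sim\Pi(\cdot|y)$ and put $\rho_d=f_d(\tau,y'^d)/f_d(\tau,y^d)$. Let $y^{[d]}$ be $y$ with view $d$ replaced by $y'^d$.*

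*(i) $\Delta$ is symmetric and satisfies the triangle inequality.*

*(ii) $\mathrm{TV}(\Pi(\cdot|y),\Pi(\cdot|y'))\le\Delta(y,y')\le\sum_d\mathbb E(1-\rho_d)_+$.*

*(iii) $\mathbb E(1-\rho_d)_+=\mathrm{TV}(\Pi(\cdot|y),\Pi(\cdot|y^{[d]}))$ and $\mathbb E|1-\rho_d|\le2\Delta(y,y')$.*

*Proof.* With $u_d=\min\{1,\rho_d\}$ we have $\Delta(y,y')=\mathbb E[1-\prod_du_d]$. Define $u_d'$ in the same way for a third row $y''$. Then
$$1-\Delta(y',y'')\ge\mathbb E\prod_d\min\{u_d,u'_d\}\ge\mathbb E\Big[\prod_du_d\prod_du'_d\Big]\ge\mathbb E\Big[\prod_du_d+\prod_du'_d-1\Big].$$
This is the triangle inequality, and symmetry is clear.

For (ii), a product of minima is at most the minimum of the products, and $1-\prod u_d\le\sum(1-u_d)$.

For (iii), $\rho_d$ is the likelihood ratio of $\Pi(\cdot|y^{[d]})$ to $\Pi(\cdot|y)$. This gives the identity and $\mathbb E\rho_d\le1$. Hence $\mathbb E|1-\rho_d|\le2\mathbb E(1-u_d)\le2\Delta(y,y')$. ∎

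For a profile $r$, let $\nu_r$ be the law of a row whose entries are independent given $(v,X)$. Entry $u$ equals $z\in\mathcal Z$ with probability $r_{z,X(u)}L/n$, and is zero otherwise. Define $\nu_t$ likewise for a single view. We use two facts.

- **(F1)** Product laws of rows whose entry probabilities differ by $O(L^2/n^2)$ are within $o(1)$ in total variation. In this sense the true row has law $\nu_{m^\sigma}$ under $\mathbb P_\sigma$, and the OR of independent rows from $\nu_r$ and $\nu_{r'}$ has law $\nu_{r+r'}$.
- **(F2)** Let $m$ be a positive profile, and let $\mu$ be a product law whose entry probabilities are within $O(L^2/n^2)$ of those of $\nu_m$. For $Y\sim\nu_r$, we have $\nu_r(Y)/\mu(Y)=n^{K(r\|m)+o(1)}$ with high probability. This follows by inserting the pattern counts $(r_{z,s}/2+o(1))L$ into the likelihood ratio.

**Lemma 5.** *Suppose $K^\sigma(r),K^\sigma(r')\le\eta'$. Let $Y\sim\nu_r$ and $Y'\sim\nu_{r'}$ be independent given $W$. Then $\mathbb E_\sigma\Delta(Y,Y')\to0$.*

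*Proof.* *Step 1: the noise in one row has little effect.* A pair lies in the row of $v$ with probability $2/n$. So (5) gives $I(\tau;N_v\mid v,X,S)\le2H(\tau)/n$. Let $\bar\Pi$ be the law of $\tau$ given $(W,S_v)$. By Pinsker's inequality,
$$\mathbb E_\sigma\mathrm{TV}^2\big(\Pi(\cdot|S_v\vee N_v),\bar\Pi\big)=O(n^{-\eta}).$$
The row $N_v$ is independent of $(W,S_v)$ and vanishes with probability $n^{-D\varepsilon-o(1)}$. Condition first on $N_v=0$, and then on $N_v$ vanishing outside view $d$. The triangle inequality gives
$$\mathbb E_\sigma\mathrm{TV}^2\big(\Pi(\cdot|S_v),\Pi(\cdot|S_v\vee N_v^d)\big)\le n^{D\varepsilon-\eta+o(1)},\tag{8}$$
where $N_v^d$ is added to view $d$ only.

*Step 2: a small batch of edges has little effect.* Let $V\sim\nu_{r''}$, where $r''$ satisfies (7). Let $F$ be an independent row drawn with a profile of $\ell^1$-norm at most $\varepsilon$.

The density of $F^d$ relative to $N_v^d$ is at most $(1-\varepsilon L/n)^{-n}=n^{\varepsilon+o(1)}$. By (F2), the density of $V$ relative to $S_v$ is at most $n^{K(r''\|m^\sigma_\varepsilon)+o(1)}$ with high probability. Changing measure in (8) and using (7), we get
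$$\mathbb E_\sigma\mathrm{TV}^2\big(\Pi(\cdot|V),\Pi(\cdot|V\vee F^d)\big)\to0.$$
By Lemma 4(ii) and (iii), $\mathbb E_\sigma\Delta(V,V\vee F)\to0$. This holds even though $F$ may contain edges shared by several views.

*Step 3: interpolation.* Fix an integer $k$ with $\|r\|_1,\|r'\|_1\le k\varepsilon$. Take independent rows $F_i\sim\nu_{r/k}$ and $F_i'\sim\nu_{r'/k}$ for $i\in[k]$, and set
$$Y_i=F_1'\vee\dots\vee F_i'\vee F_{i+1}\vee\dots\vee F_k.$$
Let $V_i$ be the OR of the $k-1$ batches common to $Y_{i-1}$ and $Y_i$. Then $Y_{i-1}=V_i\vee F_i$ and $Y_i=V_i\vee F_i'$.

The profile $((i-1)r'+(k-i)r)/k$ of $V_i$ is within $\varepsilon$ of the segment from $r$ to $r'$, so it satisfies (7). Step 2 and (F1) give $\mathbb E_\sigma\Delta(Y_{i-1},Y_i)\to0$. Summing over $i$ gives $\mathbb E_\sigma\Delta(Y_0,Y_k)\to0$. By (F1), the law of $(Y_0,Y_k)$ is within $o(1)$ of that of $(Y,Y')$. ∎

For a view profile $t$, draw $U_t\sim\nu_t$ independently of everything else given $(v,X)$. With $\tau$ taken from the true experiment, define
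$$\rho_d(t):=f_d(\tau,U_t)/f_d(\tau,A_v^d).$$
The profile with entries $m^\sigma_{z,s}\,(t_s/(m^\sigma)^d_s)^{z_d}$ has view profile $t$, and its $K^\sigma$ equals $K_d^\sigma(t)$. Lemma 5, (F1) and Lemma 4(iii) therefore give
$$K_d^\sigma(t)\le\eta'\quad\Longrightarrow\quad\rho_d(t)\to1\ \text{ in }\mathbb P_\sigma\text{-probability}.\tag{9}$$
The next lemma extends (9) to the other cases in the definition of $B_d$. It is proved in Section VII-B.

**Lemma 6.** *If $\varepsilon$ is small enough and $B_d(t)<\eta'$, then $\rho_d(t)\to1$ in $\mathbb P_-$-probability.*

Now let $Y^*\sim\nu_{r^*}$ be an independent impostor row. By (6), Lemma 6 and Lemma 4(ii), we have $\mathbb E_-\Delta(A_v,Y^*)\to0$. Hence $\mathbb E_-\Pi(\mathcal E|Y^*)\ge\mathbb P(\mathcal E)-o(1)$. Use (F2) to pass from $\nu_{r^*}$ to the row law of a positive node. With Lemma 3, this gives
$$\frac2n\ \ge\ \mathbb P'(\mathcal E)\ \ge\ n^{-K^+(r^*)-o(1)}\big(\mathbb P(\mathcal E)-o(1)\big).$$
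Since $K^+(r^*)<1$, we conclude that $\mathbb P(\mathcal E)\to0$. ∎

## VI. Proof of Theorem 3

Suppose that site 1 succeeds with probability at least $1/2$ at cost at most $cnL$. By Section V-A, we may assume that the protocol is deterministic, with $\mathbb P(\mathcal E)\ge1/4$ and $H(\tau)\le4cnL+1$.

The transcript may now carry many bits about each node, so total variation is too coarse. We show instead that an impostor reproduces most transcripts with only a small polynomial loss in probability.

### A. A context with full support

Move a minimizer in (2) slightly toward $m^-$. This gives a strictly positive profile $r$ with $K^+(r)<1$ and $r^d=(m^-)^d$ for all $d$.

Generate the model in two stages. First, each pair becomes a *slot* with probability $\Lambda L/n$, independently of the labels, where $\Lambda$ is a large constant. Other pairs have value zero. Second, a slot receives the pattern $z$ with probability $p(z)n/(\Lambda L)$ or $q(z)n/(\Lambda L)$, according to its labels.

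Let $\mu_s^\sigma$ be the law of a slot whose endpoints have labels $\sigma$ and $s$. Define $\nu_s(z)=r_{z,s}/\Lambda$ for $z\ne0$, with the remaining mass on zero. Each one-view marginal of $\nu_s$ is within $O(L/n)$ of that of $\mu_s^-$. Moreover,
$$\theta:=\lim_{n\to\infty}\frac\Lambda2\sum_s\mathrm{KL}(\nu_s\|\mu_s^+)$$
tends to $K^+(r)$ as $\Lambda\to\infty$. Fix a large $\Lambda$ with $\theta<1$. All these laws then give every point of $\{0,1\}^D$ mass at least some constant $c_0>0$.

A slot with law $\mu$ and value $z$ is marked *free* with probability $c_0/\mu(z)$, independently of the other slots. Given that a slot is free, its value is uniform on $\{0,1\}^D$, so its $D$ bits are independent. The *record* of a slot is the word "free" if it is free, and its value otherwise.

Let $W$ consist of $v$, $X$, the set of slots, and the records outside the row of $v$. This is a context, so (4) holds. Let $W_v$ denote the records in the row of $v$.

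### B. The information about one row

Applying (5) to the free slots gives $I(\tau;A_v|W,W_v)\le2H(\tau)/n$.

A slot is free with probability at least $c_0$, whatever its value. So $W_v$ can be generated from a copy of $A_v$ whose entries are erased independently with probability $c_0$. Data processing and (5) give $I(\tau;W_v|W)\le(1-c_0)I(\tau;A_v|W)$. Since $\tau$ and $W_v$ are independent given $(W,A_v)$,
$$c_0\,I(\tau;A_v|W)\le I(\tau;A_v|W)-I(\tau;W_v|W)=I(\tau;A_v|W,W_v)\le\frac{2H(\tau)}n.\tag{10}$$

Fix $(W,\tau)$ with $X(v)=-$. Let the $\ell$ slots at $v$ lead to nodes with labels $s_1,\dots,s_\ell$, and put $\mu^\sigma=\prod_j\mu^\sigma_{s_j}$. Let $\pi$ be the posterior law of the row, and let $\kappa=\mathrm{KL}(\pi\|\mu^-)$. By (10),
$$\mathbb E_-\kappa\le4H(\tau)/(c_0n).\tag{11}$$

### C. Recoupling the views

**Lemma 7.** *There is a law $Q$ on rows with $Q^d=\pi^d$ for every view $d$, and*
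$$\mathrm{KL}(Q\|\mu^+)\le\sum_j\mathrm{KL}(\nu_{s_j}\|\mu^+_{s_j})+c_1D\sqrt{\ell\kappa}+O(\ell L/n),$$
*where $c_1$ depends only on $c_0$.*

*Proof.* Generate the slots in order. At slot $j$, let $\pi_{d,j}$ be the conditional law under $\pi^d$ of the next bit of view $d$, given the earlier bits of that view.

Draw a vector from $\nu_{s_j}$. Then change its $d$-th bit, by an optimal coupling, so that it has law $\pi_{d,j}$. Do this for every $d$. The resulting conditional law $Q_j$ satisfies
$$\mathrm{TV}(Q_j,\nu_{s_j})\le\sum_d\mathrm{TV}(\pi_{d,j},\nu^d_{s_j}).$$
Given the whole past, each view evolves according to its own conditional law under $\pi$. Hence $Q^d=\pi^d$.

For laws $\nu,\mu$ bounded below by $c_0$,
$$\mathrm{KL}(Q_j\|\mu)\le\chi^2(Q_j\|\nu)+\mathbb E_{Q_j}\log\frac\nu\mu\le\mathrm{KL}(\nu\|\mu)+c_1\mathrm{TV}(Q_j,\nu).$$
Pinsker's inequality, Cauchy–Schwarz and the chain rule give
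$$\sum_j\mathbb E\,\mathrm{TV}\big(\pi_{d,j},(\mu^-_{s_j})^d\big)\le\sqrt{\ell\,\mathrm{KL}\big(\pi^d\|(\mu^-)^d\big)}\le\sqrt{\ell\kappa}.$$
Replacing $(\mu^-_{s_j})^d$ by $\nu^d_{s_j}$ costs $O(L/n)$ per slot. The chain rule for $\mathrm{KL}(Q\|\mu^+)$ completes the proof. ∎

Let $\varphi(y)=\Pi(\tau|y)/\mathbb P_-(\tau|W)=\pi(y)/\mu^-(y)$. By (4), $\log\varphi$ is a sum of functions of single views. Thus $\mathbb E_Q\log\varphi=\mathbb E_\pi\log\varphi=\kappa\ge0$.

Filling the slots at $v$ from $\mu^+$ produces the experiment $\mathbb P'$. By Jensen's inequality,
$$\log\frac{\mathbb P'(\tau|W)}{\mathbb P_-(\tau|W)}=\log\mathbb E_{\mu^+}\varphi\ge\mathbb E_Q\log\varphi-\mathrm{KL}(Q\|\mu^+)\ge-\mathrm{KL}(Q\|\mu^+).\tag{12}$$

Choose $\delta>0$ with $\theta':=\theta+c_1D\sqrt{\Lambda\delta}<1$. If $c$ is small enough, (11) gives $\mathbb P_-(\kappa>\delta L)\le1/8$. With high probability, $v$ has $(1+o(1))\Lambda L/2$ slots to each community. When this holds and $\kappa\le\delta L$, Lemma 7 gives $\mathrm{KL}(Q\|\mu^+)\le(\theta'+o(1))L$.

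Apply (12) to each such $(W,\tau)$ in $\mathcal E$ and sum. We obtain
$$\mathbb P'(\mathcal E)\ge\big(\tfrac18-o(1)\big)\,n^{-\theta'-o(1)}.$$
This contradicts Lemma 3. ∎

## VII. Proof of Corollaries and Lemma 6

### A. Proof of the corollaries

*1) Corollary 1.* Here $\mathcal Z=\{e_1,\dots,e_D\}$. Hence $K^\sigma(r)=\sum_dK_d^\sigma(r^d)$ and $C=\sum_dC_d$. The only feasible point in (2) is $m^-$, so $J\ge2C>1$ by (1).

If $B_d(r^d)<C_d$ for all $d$, then $K_d^-(r^d)<C_d$, and (1) gives $K^+(r)>C>1$. Thus $\eta_*\ge\min_dC_d$. ∎

*2) Corollary 2.* We have $C_1=C_2=C/(2-\zeta)$. Consider the profile with entries $\sqrt{a_zb_z}$. It has $K^+=C$. Since $a_z/b_z=a/b$ for all $z$, its view profiles have $K_d^-=C_1$.

On the side $s=+$, add $x$ to the entries for $e_1$ and $e_2$, and subtract $x$ from the entry for $e_1+e_2$. This preserves both view profiles. The derivative of $K^+$ at $x=0$ is $\frac14\log(b/a)\ne0$, so we can decrease $K^+$ strictly.

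A further small move toward $m^-$ gives a profile $r$ with $K_d^-(r^d)<C_1$ for both $d$ and $K^+(r)\le C/(1+\delta)$. By homogeneity, $\delta\in(0,1-\zeta)$ can be chosen to depend only on $\zeta$ and $a/b$. For $C<1+\delta$, we get $\eta_*<C_1<1$.

Finally, the log-sum inequality and (1) give $J\ge K_1^+((m^-)^1)\ge2C_1>1$. Since $B_d$ vanishes only at $(m^-)^d$, this implies $\eta_*>0$. ∎

*3) Corollary 3.* Give the all-ones pattern rates $a_*>b_*$ with $\frac12(\sqrt{a_*}-\sqrt{b_*})^2=0.22$. For every other pattern, and a parameter $u\in[0,3]$, set
$$a_z=1+u\,\mathbf 1\{z\in\{e_1,e_2\}\},\qquad b_z=1+u\,\mathbf 1\{z=e_1+e_2\}.$$
These other patterns contribute equally to $\alpha_d$ and $\beta_d$. So exchanging the two all-ones entries of $m^+$ gives a feasible point of (2), and
$$J\le\tfrac12(a_*-b_*)\log(a_*/b_*).$$
As $b_*\to\infty$, this bound tends to $0.88$, and each $C_d$ tends to $0.22$ from below, uniformly in $u$. Fix $b_*$ so large that $J<1$ and $C_d>0.21$.

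Now $C=0.22+\frac32(\sqrt{1+u}-1)^2$ runs from $0.22$ to $1.72$, while $1.05<\sum_dC_d\le1.1$. Some $u$ therefore gives $C=\sum_dC_d$.

This model costs $\Theta(n\log n)$ by Theorems 1(c) and 3. Independent views with the same marginals have the same $C$. They cost $O(n^{0.8})$ by Corollary 1 and Theorem 1(a). ∎

### B. Proof of Lemma 6

If $K_d^-(t)<\eta'$, apply (9). This covers $d=1$, because $C_1\ge\eta$. So let $d\ne1$, and recall that $f_d$ depends on $W$ only through $(v,S^d_{-v})$. Two cases remain.

*1) Case 1: $0<C_d<\eta'$ and $K_d^+(t)<\eta'$.*

We first show that the data defining $f_d$ have almost the same law under $\mathbb P_+$ and $\mathbb P_-$. We do so by passing through rows that are ambiguous in view $d$.

Let $\alpha',\beta'$ be the rates of $S^d$, and let $\tilde\alpha,\tilde\beta$ be its exact edge probabilities. Put $t^\circ=(\sqrt{\alpha'\beta'},\sqrt{\alpha'\beta'})$ and $C'=\frac12(\sqrt{\alpha'}-\sqrt{\beta'})^2$. Let $\mu^\sigma$ be the law of $S_v^d$ given $(v,X)$ when $X(v)=\sigma$. Define $\mathbb P^\circ_\sigma$ by reweighting $\mathbb P_\sigma$ with the factor $\nu_{t^\circ}(S_v^d)/\mu^\sigma(S_v^d)$.

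This reweighting leaves the law of $W$ unchanged. By (F1), it gives $A_v$ a law within $o(1)$ of $\nu_{r^\circ}$, where
$$r^\circ_{z,s}=(m^\sigma_\varepsilon)_{z,s}\big(t^\circ_s/(m^\sigma_\varepsilon)^d_s\big)^{z_d}+\varepsilon\mathbf 1\{|z|=1\}.$$
As $\varepsilon\to0$, the numbers $C'$, $K_d^\pm(t^\circ)$ and $K^\sigma(r^\circ)$ all tend to $C_d$. Take $\varepsilon$ so small that they are below $\eta'$. Lemmas 5 and 4(ii) then show that
$$\text{the laws of }(W,\tau)\text{ under }\mathbb P_\sigma\text{ and }\mathbb P^\circ_\sigma\text{ are within }o(1).\tag{13}$$

Next we compare $\mathbb P^\circ_+$ with $\mathbb P^\circ_-$. Let $\mathbb Q$ be the law of $(X,S^d)$ when the labels are i.i.d. uniform. The true law is $\mathbb Q$ conditioned on balance, an event of probability at least $1/(n+1)$. Hence
$$\mathbb E\,\mathrm{KL}\big(\mathbb P(X\in\cdot\,|S^d,\tau)\,\big\|\,\mathbb Q(X\in\cdot\,|S^d)\big)\le H(\tau)+\log(n+1).$$
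Order the nodes at random as $v_1,\dots,v_n$, and expand the left side by the chain rule. For some fixed $i>n-n/L^2$, the $i$-th term is at most $n^{-\eta+o(1)}$.

Take $v=v_i$, which is a uniform node. Let $O$ consist of the ordering and the labels of $v_1,\dots,v_{i-1}$. Call the nodes after $v$ *hidden*. Put
$$\Xi=(O,S^d,\tau),\qquad\pi=\mathbb P(X(v)=+\,|\,\Xi),\qquad\pi_0=\mathbb Q(X(v)=+\,|\,O,S^d).$$
Pinsker's inequality gives
$$\mathbb E(\pi-\pi_0)^2\le n^{-\eta+o(1)}.\tag{14}$$

Let $\mathcal G$ be the event that $v$ has no hidden neighbor in $S^d$, and that its neighbor counts $k_+,k_-$ in $S^d$ are within $L^{2/3}$ of $\sqrt{\alpha'\beta'}L/2$. This event is determined by $\Xi$, and $\mathbb P^\circ_\pm(\mathcal G)\to1$. On $\mathcal G$,
$$\mu^\sigma(S_v^d)=\tilde\alpha^{k_\sigma}\tilde\beta^{k_{-\sigma}}(1-\tilde\alpha)^{n/2-1-k_\sigma}(1-\tilde\beta)^{n/2-k_{-\sigma}}$$
is a function of $\Xi$, and $\lambda:=\mu^+(S^d_v)/\mu^-(S^d_v)=n^{\pm o(1)}$. Bayes' rule gives, on $\mathcal G$,
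$$\frac{\mathbb P^\circ_+(\Xi)}{\mathbb P^\circ_-(\Xi)}=\frac{\pi}{(1-\pi)\lambda},\qquad\mathbb P^\circ_-(\Xi)\le n^{C'+o(1)}\,\mathbb P(\Xi).\tag{15}$$

Under $\mathbb Q$, given also the hidden labels, the odds of $X(v)=+$ are $\lambda\big((1-\tilde\alpha)/(1-\tilde\beta)\big)^{j}$. Here $j$ is the imbalance of the labels other than $X(v)$. Because $O$ comes from a balanced labeling, $|j|=O(n/L^2)$ for every choice of hidden labels. Therefore $\pi_0/(1-\pi_0)=(1+o(1))\lambda$. In particular, $\pi_0$ and $1-\pi_0$ are at least $n^{-o(1)}$.

By (14), (15) and $C'<\eta$, the difference $|\pi-\pi_0|$ is polynomially small with high $\mathbb P^\circ_-$-probability. So the first ratio in (15) tends to one in probability, and the laws of $\Xi$ under $\mathbb P^\circ_+$ and $\mathbb P^\circ_-$ are within $o(1)$.

The variable $O$ is generated from $(v,X)$ and independent randomness. So (13) now shows that the laws of $(O,S^d_{-v},\tau)$ under $\mathbb P_+$ and $\mathbb P_-$ are within $o(1)$.

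The rows $U_t$ and $U_{t^\circ}$ avoid the hidden nodes with probability $1-O(1/L)$, and their other entries can be generated from $O$. Hence the ratio
$$f_d(\tau,U_t)/f_d(\tau,U_{t^\circ}),$$
set to zero if its denominator vanishes, has asymptotically the same law under $\mathbb P_+$ and $\mathbb P_-$. Under $\mathbb P_+$ it tends to one, by (9) for $t$ and $t^\circ$. So it also tends to one under $\mathbb P_-$. By (9), $\rho_d(t^\circ)\to1$ under $\mathbb P_-$. Multiplying gives $\rho_d(t)\to1$.

*2) Case 2: $C_d=0$ and $K_d^-(\bar t)<\eta'$.*

We may assume $t\neq0$, since otherwise $t=\bar t$. The two edge probabilities of $S^d$ differ by $O(L^2/n^2)$, so $I(X;S^d)=O(L^3/n)$.

Let $\Xi=(v,S^d,N^d,\tau)$. Under $\mathbb P_-$, the expected relative entropy of the posterior of $X$ given $\Xi$, with respect to i.i.d. uniform labels, is $O(H(\tau)+\log n)=O(n^{1-\eta})$.

Let $R$ contain each node other than $v$ independently with probability $(t_++t_-)L/n$. By (5) and Pinsker's inequality, the labels on $R$, given $(\Xi,R)$, are within $o(1)$ of i.i.d. uniform labels in expected total variation.

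Generate $U_t$ by keeping each $u\in R$ with probability $t_{X(u)}/(t_++t_-)$. With i.i.d. uniform labels, the same rule generates $U_{\bar t}$. So the laws of $(\Xi,U_t)$ and $(\Xi,U_{\bar t})$ are within $o(1)$. The ratios $\rho_d(t)$ and $\rho_d(\bar t)$ are the same function of these two pairs, and $\rho_d(\bar t)\to1$ by (9). ∎

## VIII. Conclusion

The Rényi divergence decides whether pooled views determine the communities. Under (A1)–(A3), the communication needed to combine the views is decided by the errors of single views and by impostors, through the exponent (3). When all patterns have positive rate, $J=1$ is a second sharp threshold. Below it, the sites must exchange a constant number of bits per edge.

We have not settled the boundary case $J=1$ or the leading constant of the cost $\Theta(n\log n)$. Assumption (A2) excludes identical or nested views, where a site knows that certain edges are shared. These cases remain open here, as does the extension to more than two communities.
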